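# Online Inverse Optimization through Projection onto the Solution Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inverse optimization estimates a decision maker's objective from a stream of signals and noisy decisions. Dong, Chen and Zeng (2018) proposed an implicit update for this task and stated an $\mathcal O(\sqrt T)$ regret bound. We give a short, self-contained proof by viewing the update as a projection onto the graph of the solution map. The proof uses neither convexity nor a Lipschitz estimate of the loss, and it needs no subgradients.

The printed theorem requires two corrections, and we give a counterexample for each. First, one hypothesis lacks a square, without which the regret can be linear. Second, at the printed learning rate the best general constant is $5\sqrt2$ rather than $4\sqrt2$. Doubling the rate recovers the printed bound.

## 1 Introduction

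In inverse optimization, a learner watches how a decision maker responds to external signals and looks for an optimization model that explains the responses. When observations arrive one at a time, Dong, Chen and Zeng [1] take a proximal step on the squared prediction error after each of them. Their main result, Theorem 3.2 of [1], states that

$$
\eta_t=\frac{D\lambda}{2\sqrt2(B+R)\kappa}\frac1{\sqrt t}
\qquad\text{gives regret}\qquad
R_T\le\frac{4\sqrt2(B+R)D\kappa}{\lambda}\sqrt T. \tag{1}
$$

The constants are defined in Sections 2 and 3.

The analysis in [1] treats the prediction error as a general loss, which must first be shown to be Lipschitz and convex. We use its form instead. The objective of the proximal step is a sum of two squares, so the step finds a nearest point on the graph of the solution map. Bounding the distance to that graph from below and from above gives the theorem.

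**Related work** The proof in [1] obtains Lipschitz continuity of the loss from a perturbation theorem of Bonnans and Shapiro [2]. It then argues that the loss is convex and applies a regret theorem of Kulis and Bartlett [3]. The multiobjective sequel [4] follows the same plan.

The shortest route we know in the literature replaces [3] by the analysis of Campolongo and Orabona [5, Sections 4–5]. That route still needs both facts about the loss. It then uses a subgradient optimality condition, a three-point inequality and a stability estimate.

Chen and Kılınç-Karzan [6] avoid the convexity requirement by changing the loss that drives the algorithm. Their guarantee for the prediction error assumes noiseless data. Work on linear objectives, from [7] to the recent [8], studies other algorithms and another notion of regret.

Several of our ingredients are standard. Lemma 3.1 is the usual sensitivity estimate for strongly convex programs (compare [2]), and the final summation goes back to Zinkevich [9]. Comparing the optimal value of the update with the current loss by a ratio is an idea from [3]. Absorbing the nonlinearity of a model into squared residuals is familiar from iterated Tikhonov methods under the tangential cone condition [10].

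**Our contributions** We replace the Lipschitz lemma for the loss, the convexity argument and the general regret theorem by two direct estimates of one distance. The first is Cauchy–Schwarz, and the second is the expansion of a square. The complete proof is in A.1–A.2 and cites no outside result.

We also show that (1) is false as printed, so the theorem we prove is a corrected one. It uses the hypothesis that the calculation in [1] requires, and it allows every initial point, data sequence and learning rate $\eta/\sqrt t$. At the rate in (1), its constant is optimal. The same proof shows what remains true under the printed hypothesis.

## 2 Problem setting

### 2.1 Decision making problem

Given a signal $u\in\mathcal U$ and a parameter $\theta\in\Theta\subseteq\mathbb R^p$, the decision maker solves

$$
\min_{x\in X(u)} f(x,u,\theta), \tag{DMP}
$$

where $X(u)\subseteq\mathbb R^n$. As in the regret theorem of [1], the constraints are known, so $X(u)$ does not depend on $\theta$. We write $S(u,\theta)$ for the optimal solution, which is unique under Assumption 3.1 below. The norm $\|\cdot\|$ is Euclidean, and gradients are taken in $x$.

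### 2.2 Inverse optimization and online setting

In round $t$ the learner holds a hypothesis $\theta_t\in\Theta$. It receives a signal $u_t$ and a noisy decision $y_t\in\mathcal Y$, which may be infeasible, and pays a loss $l_t(\theta_t)$. Its regret is

$$
R_T=\sum_{t=1}^T l_t(\theta_t)-\min_{\theta\in\Theta}\sum_{t=1}^T l_t(\theta).
$$

**Assumption 2.1.** The set $\Theta$ is convex and compact, and $\|\theta\|\le D$ on $\Theta$ for some $D>0$. Every $X(u)$ is convex.

We denote the diameter of $\Theta$ by $\Delta$, so $\Delta\le2D$.

## 3 Learning the parameters

### 3.1 The loss function

The loss is the squared prediction error $l(y,u,\theta)=\|y-S(u,\theta)\|^2$. We abbreviate $S_t(\theta)=S(u_t,\theta)$ and $l_t(\theta)=l(y_t,u_t,\theta)$.

### 3.2 Online implicit updates

**Algorithm 1** (from [1]). Choose $\theta_1\in\Theta$ and $\eta>0$. In round $t$, set $\eta_t=\eta/\sqrt t$ and take

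$$
\theta_{t+1}\in\arg\min_{\theta\in\Theta}\ \tfrac12\|\theta-\theta_t\|^2+\eta_t\,l_t(\theta). \tag{2}
$$

In [1] the update is skipped when $l_t(\theta_t)=0$. This agrees with (2), whose only minimizer is then $\theta_t$.

To read (2) as a projection, fix $t$ and define

$$
|(\theta,x)|^2=\frac{\|\theta\|^2}{2\eta_t}+\|x\|^2,
\qquad
r(\theta)=\big(\theta-\theta_t,\ S_t(\theta)-y_t\big). \tag{3}
$$

The norm $|\cdot|$ comes from an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^p\times\mathbb R^n$, and the objective in (2) equals $\eta_t|r(\theta)|^2$. Thus $(\theta_{t+1},S_t(\theta_{t+1}))$ is a point of the graph of $S_t$ nearest to $(\theta_t,y_t)$.

### 3.3 Theoretical analysis

The following conditions are imposed for all $u\in\mathcal U$ and $\theta,\theta'\in\Theta$, with positive constants $B,R,\lambda,\kappa$.

**Assumption 3.1.**

(a) The set $X(u)$ is nonempty and closed, $\|x\|\le B$ on $X(u)$, and $\|y\|\le R$ on $\mathcal Y$.

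(b) The function $f$ is differentiable in $x$, and for $x,x'\in X(u)$,

$$
\big(\nabla f(x',u,\theta)-\nabla f(x,u,\theta)\big)^\top(x'-x)\ge\lambda\|x'-x\|^2 .
$$

**Assumption 3.2.** The difference $h=f(\cdot,u,\theta)-f(\cdot,u,\theta')$ is Lipschitz on $X(u)$ with constant $\kappa\|\theta-\theta'\|$.

**Remark 3.1.** In [1], Assumptions 3.1(b) and 3.2 are written on $\mathcal Y$ but applied at feasible points, which is where we impose them. The constant $R$ is used in [1] as a bound on $\|y\|$, and is explicitly defined that way in [4].

From now on, put

$$
M=B+R,\qquad \rho=\kappa/\lambda .
$$

**Lemma 3.1.** *Under Assumptions 2.1, 3.1 and 3.2, $\|S(u,\theta)-S(u,\theta')\|\le\rho\|\theta-\theta'\|$.*

The proof, in A.1, compares the optimality conditions at the two solutions. The lemma makes $l_t$ continuous, so the minima in (2) and in the regret are attained.

Lemma 3.1 bounds the slope of the graph. The next condition bounds how much it bends.

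**Assumption 3.3.** For all $\alpha,\beta\ge0$ with $\alpha+\beta=1$,

$$
\big\|\alpha S(u,\theta)+\beta S(u,\theta')-S(u,\alpha\theta+\beta\theta')\big\|
\le\frac{\alpha\beta}{2M}\,\|S(u,\theta)-S(u,\theta')\|^2 .
$$

**Remark 3.2.** In [1] the last norm is not squared. We call that version the *printed form*. The calculation in [1] needs the square, since display (5) of its supplement is used to cancel a squared term in display (4). The example offered in [1] has an affine solution map and satisfies both forms.

**Theorem 3.2 (Regret bound).** *Under Assumptions 2.1 and 3.1–3.3, for every data sequence and every $T\ge1$, Algorithm 1 satisfies*

$$
R_T\le C_\eta\sqrt T,\qquad C_\eta=\frac{\Delta^2}{2\eta}+4\eta M^2\rho^2 .
$$

*In particular, let $\eta_0=\frac{D\lambda}{2\sqrt2(B+R)\kappa}$, as in (1).*

*(i) For $\eta=2\eta_0$,*

$$
R_T\le\frac{4\sqrt2(B+R)D\kappa}{\lambda}\sqrt T .
$$

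*(ii) For $\eta=\eta_0$, the same bound holds if $\Delta\le\sqrt3D$. For arbitrary $\Theta$ it holds with $5\sqrt2$ in place of $4\sqrt2$.*

The proof is in A.2. The slope bound shows that the learner's loss is at most the squared distance to the graph, plus $\mathcal O(\eta_t)$. The bending bound shows that this squared distance is at most the comparator's loss, plus a term that can be summed by telescoping.

**Remark 3.3.** If $\Theta$ lies in the nonnegative orthant, as all parameter sets in the experiments of [1] do, then $\Delta\le\sqrt2D$. In that case the theorem gives (1) with both the printed rate and the printed constant.

The theorem of [1] is also quoted with convexity of the loss as its hypothesis [6]. The next statement covers that version and the printed form.

**Proposition 3.3.** *Let Assumptions 2.1, 3.1 and 3.2 hold.*

*(a) If every $l_t$ is convex, all conclusions of Theorem 3.2 hold.*

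*(b) Under the printed form of Assumption 3.3,*

$$
R_T\le C_\eta\sqrt T+\frac1{4M^2}\sum_{t=1}^T l_t(\theta_t).
$$

Risk consistency is derived in [1] from a consistency theorem for the batch estimator. The standard online-to-batch argument [11] avoids that theorem and gives a rate. We take the loss and the iterates to be measurable functions of the data.

**Theorem 3.4 (Risk consistency).** *In the setting of Theorem 3.2, let the pairs $(u_t,y_t)$ be independent copies of $(u,y)$. Put $L(\theta)=\mathbb E\,l(y,u,\theta)$ and $L^*=\min_\Theta L$. Then*

$$
\mathbb E\left|\frac1T\sum_{t=1}^T l_t(\theta_t)-L^*\right|\le\frac{C_\eta+M^2/2}{\sqrt T}.
$$

*In particular, the average loss tends to $L^*$ in probability. If $y=S(u,\theta_{\rm true})+\epsilon$, where $\theta_{\rm true}\in\Theta$ and $\epsilon$ is centered and independent of $u$, then $L^*=\mathbb E\|\epsilon\|^2$.*

## 4 Applications to two learning problems

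We now apply Algorithm 1 to two small problems, one for each correction. Both have a single signal, which we omit from the notation. Both start at $\theta_1=0$, as the proof in [1] does. The computations are in part B of the supplementary material.

### 4.1 Learning a point on a parabola

Let $X=\mathcal Y$ be the closed unit disc, let $\Theta=[0,\frac14]$, and let $f(x,\theta)=\frac12\|x-(\theta,\theta^2)\|^2$. Every observation is $y_t=(0,1)$.

**Proposition 4.1.** *This problem satisfies Assumptions 2.1, 3.1, 3.2 and the printed form of Assumption 3.3, with $M=2$ and $\eta_0=1/32$. For every $0<\eta\le\frac12$, the regret is $R_T=15T/256$.*

So the printed form does not give sublinear regret. The extra term in Proposition 3.3(b) equals $16T/256$ here, so it is nearly attained.

### 4.2 Learning a scalar preference

For $0<\varepsilon\le1$, let $\Theta=\mathcal Y=[-1,1]$, let $X=[-\varepsilon,\varepsilon]$, and let $f(x,\theta)=\frac12(x-\varepsilon\theta)^2$. Then $S(\theta)=\varepsilon\theta$. All assumptions hold, including both forms of Assumption 3.3, with $D=R=\lambda=1$ and $B=\kappa=\varepsilon$.

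**Proposition 4.2.** *For every $c<5\sqrt2$ there are $\varepsilon$, $T$ and $y_1,\dots,y_T\in\mathcal Y$ such that Algorithm 1 with $\eta=\eta_0$ has*

$$
R_T>\frac{c\,(B+R)D\kappa}{\lambda}\sqrt T .
$$

Thus the constant $5\sqrt2$ in Theorem 3.2(ii) cannot be lowered. The step that fails in [1, Supplement B.2] is the telescoping of a sum whose weights $1/\eta_t$ vary with $t$.

Our data first make the learner oscillate and then make it cross $\Theta$ slowly. Both effects are known for gradient descent with a constant step [12]; see [13] for exact worst cases in that setting.

## 5 Conclusions and final remarks

The implicit update of [1] is a projection onto the graph of the solution map, and its regret bound follows from two estimates of the distance to that graph. Once the missing square is restored, this gives the printed bound at twice the printed rate, and the optimal constant at the printed rate. Assumption 3.3 remains restrictive. Like the theorem in [1], ours does not cover unknown constraints.

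# Supplementary material

## A Omitted proofs

### A.1 Proof of Lemma 3.1

Let $x=S(u,\theta)$, $x'=S(u,\theta')$ and $d=x'-x$. Optimality over the convex set $X(u)$ gives $\nabla f(x',u,\theta')^\top d\le0\le\nabla f(x,u,\theta)^\top d$. Hence

$$
\lambda\|d\|^2
\le\big(\nabla f(x',u,\theta')-\nabla f(x,u,\theta')\big)^\top d
\le\nabla h(x)^\top d
\le\kappa\|\theta-\theta'\|\,\|d\| .
$$

The last step bounds the derivative of $h$ along the segment $[x,x']\subseteq X(u)$ by its Lipschitz constant. ∎

### A.2 Proof of Theorem 3.2

Fix a comparator $\theta^*\in\Theta$ and put $w_t=\Delta^2-\|\theta^*-\theta_t\|^2\in[0,\Delta^2]$. In round $t$, with the notation (3), let

$$
a=r(\theta_{t+1}),\qquad b=r(\theta^*),\qquad s=\|S_t(\theta^*)-S_t(\theta_{t+1})\| .
$$

Since $\theta_{t+1}$ minimizes $|r|$, we have $|a|^2\le|r(\theta_t)|^2=l_t(\theta_t)\le M^2$.

*Lower bound on the distance.* The triangle inequality, Lemma 3.1 and Cauchy–Schwarz give

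$$
l_t(\theta_t)
\le\big(\|S_t(\theta_{t+1})-y_t\|+\rho\|\theta_{t+1}-\theta_t\|\big)^2
\le(1+2\eta_t\rho^2)\,|a|^2
\le|a|^2+2\eta_tM^2\rho^2 . \tag{4}
$$

*Upper bound on the distance.* Let $0<\beta\le1$ and $\delta=s^2/(2M)$. By Assumption 3.3, the vector $r(\theta_{t+1}+\beta(\theta^*-\theta_{t+1}))$ is within $\beta\delta$ of $a+\beta(b-a)$. Minimality of $|a|$ therefore gives

$$
|a|\le|a+\beta(b-a)|+\beta\delta .
$$

Square, cancel $|a|^2$, divide by $\beta$ and let $\beta\downarrow0$. This yields

$$
0\le2\langle a,b-a\rangle+2\delta|a|=|b|^2-|a|^2-|b-a|^2+2\delta|a| .
$$

Writing out $|b|^2$ and $|b-a|^2$ by (3), we obtain

$$
|a|^2\le l_t(\theta^*)+\frac{w_{t+1}-w_t}{2\eta_t}+\big[\,2\delta|a|-s^2\,\big]. \tag{5}
$$

The bracket is at most $0$ because $|a|\le M$.

*Summation.* Combine (4) and (5), using $w_t\ge0$ and $1/\sqrt t\le2(\sqrt t-\sqrt{t-1})$:

$$
l_t(\theta_t)-l_t(\theta^*)
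\le\frac{\sqrt t\,w_{t+1}-\sqrt{t-1}\,w_t}{2\eta}+4\eta M^2\rho^2\big(\sqrt t-\sqrt{t-1}\big).
$$

The right side telescopes and $w_{T+1}\le\Delta^2$, so $R_T\le C_\eta\sqrt T$. Claims (i) and (ii) follow from $\Delta\le2D$ and

$$
C_{2\eta_0}=\sqrt2\Big(\frac{\Delta^2}{2D^2}+2\Big)MD\rho,
\qquad
C_{\eta_0}=\sqrt2\Big(\frac{\Delta^2}{D^2}+1\Big)MD\rho .
\qquad ∎
$$

### A.3 Proof of Proposition 3.3

Assumption 3.3 was used only in the upper bound on the distance, so only that step changes.

(a) Put $P=|r|^2$, and let $0<\beta\le1$ and $\alpha=1-\beta$. Minimality and convexity of $l_t$ give

$$
P(\theta_{t+1})\le P(\alpha\theta_{t+1}+\beta\theta^*)
\le\alpha P(\theta_{t+1})+\beta P(\theta^*)-\frac{\alpha\beta}{2\eta_t}\|\theta^*-\theta_{t+1}\|^2 .
$$

Subtract $\alpha P(\theta_{t+1})$, divide by $\beta$ and let $\beta\downarrow0$. The result is (5) without the bracket.

(b) Under the printed form, (5) holds with $\delta=s/(2M)$. Its bracket is then

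$$
\frac{s|a|}{M}-s^2\le\frac{|a|^2}{4M^2}\le\frac{l_t(\theta_t)}{4M^2}.
$$

Carrying this term through the summation proves the claim. ∎

### A.4 Proof of Theorem 3.4

The function $L$ is continuous by bounded convergence, so it has a minimizer $\theta^0$. Write $\sum_t l_t(\theta_t)-TL^*=Z+W$, where

$$
Z=\sum_{t=1}^T\big(l_t(\theta_t)-L(\theta_t)\big),\qquad
W=\sum_{t=1}^T\big(L(\theta_t)-L^*\big)\ge0 .
$$

The iterate $\theta_t$ depends only on earlier rounds, and losses lie in $[0,M^2]$. The terms of $Z$ are therefore martingale differences of variance at most $M^4/4$, so $\mathbb E|Z|\le M^2\sqrt T/2$. By Theorem 3.2,

$$
\mathbb EW=\mathbb E\sum_{t=1}^T\big(l_t(\theta_t)-l_t(\theta^0)\big)\le C_\eta\sqrt T .
$$

Adding the two bounds proves the inequality, and Markov's inequality gives convergence in probability. In the additive noise model,

$$
L(\theta)=\mathbb E\|S(u,\theta_{\rm true})-S(u,\theta)\|^2+\mathbb E\|\epsilon\|^2,
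$$

which is smallest at $\theta_{\rm true}$. ∎

## B Omitted examples

### B.1 Proof of Proposition 4.1

Here $S(\theta)=(\theta,\theta^2)$, $B=R=\lambda=1$ and $D=\frac14$. The function $h$ is affine, with gradient of norm $\|S(\theta)-S(\theta')\|\le\sqrt2\,|\theta-\theta'|$. So we may take $\kappa=\sqrt2$, which gives $\eta_0=1/32$.

The left side of Assumption 3.3 equals $\alpha\beta(\theta-\theta')^2$. This is at most $\frac{\alpha\beta}4\|S(\theta)-S(\theta')\|$, so the printed form holds.

The loss is $l_t(\theta)=1-\theta^2+\theta^4$. If $\theta_t=0$, the objective in (2) is

$$
\eta_t+\big(\tfrac12-\eta_t\big)\theta^2+\eta_t\theta^4 ,
$$

whose only minimizer is $0$ because $\eta_t\le\frac12$. The learner thus stays at $0$ and pays $1$ per round. The best parameter is $\frac14$, which pays $1-\frac{15}{256}$. ∎

### B.2 Proof of Proposition 4.2

Put $\gamma_t=1/\sqrt{2t}$, and let $\Pi$ be the projection onto $[-1,1]$. We have $MD\rho=\varepsilon(1+\varepsilon)$ and $\eta_t=\gamma_t/(2\varepsilon(1+\varepsilon))$. Solving (2) and expanding the loss give

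$$
\theta_{t+1}=\Pi\left(\frac{(1+\varepsilon)\theta_t+\gamma_ty_t}{1+\varepsilon+\varepsilon\gamma_t}\right),
\qquad
l_t(\theta_t)-l_t(1)=2\varepsilon y_t(1-\theta_t)-\varepsilon^2(1-\theta_t^2).
$$

Fix $T$ and the data, and let $\varepsilon\downarrow0$. By induction $\theta_t\to z_t$, where $z_1=0$ and $z_{t+1}=\Pi(z_t+\gamma_ty_t)$. Hence

$$
\liminf_{\varepsilon\downarrow0}\frac{R_T}{MD\rho}\ge2\Sigma,
\qquad
\Sigma=\sum_{t=1}^T y_t(1-z_t). \tag{6}
$$

For an integer $N\ge2$, take $T=2N^2+4N$ and choose the data in three phases.

1. Set $y_1=y_2=-1$. Since $\gamma_1+\gamma_2>1$, we get $z_3=-1$. These rounds contribute at least $-4$ to $\Sigma$.

2. For $k=2,\dots,N^2$, set $y_{2k-1}=\gamma_{2k}/\gamma_{2k-1}=\sqrt{1-1/(2k)}$ and $y_{2k}=-1$. Then $z_{2k}=-1+\gamma_{2k}$ and $z_{2k+1}=-1$. The pair contributes
$$
2y_{2k-1}-(2-\gamma_{2k})\ge\frac1{2\sqrt k}-\frac1k .
$$
The whole phase contributes at least $N-\mathcal O(\log N)$.

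3. In the last $4N$ rounds, set $y_t=1$. The iterate starts at $-1$ and rises by at most $1/(2N)$ per round. This phase contributes at least
$$
\sum_{j=0}^{4N-1}\Big(2-\frac j{2N}\Big)=4N+1 .
$$

Thus $\Sigma\ge5N-\mathcal O(\log N)$, while $\sqrt T/N\to\sqrt2$. Given $c<5\sqrt2$, choose $N$ so large that $2\Sigma>c\sqrt T$. By (6), every sufficiently small $\varepsilon$ then gives $R_T>c\,MD\rho\sqrt T$. ∎
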